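# The Sample Fraction Needed for Second-Order Results in Subsampling Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampling line-search method of Bergou, Diouane, Kunc, Kungurtsev and Royer reaches approximate second-order stationarity in $O(\epsilon^{-3/2})$ expected iterations. Unlike the usual results for sampled Hessians, this guarantee does not involve the dimension. It does require every sample to contain all but a fraction $O(\epsilon^{3/2})$ of the data. We ask whether a dimension-free guarantee forces the sample fraction to approach one, and show that it does, for every method.

Consider $N$ components in dimension $n$, accessed through independent uniform samples of size $b=\pi N\ge\epsilon^{-2}$. We prove that the optimal number of model evaluations is
$$\epsilon^{-3/2}+\frac{(1-\pi)\min\{N,\ln n\}}{b}\,\epsilon^{-2},$$
up to absolute constants, when $n$ is at least polynomial in $1/\epsilon$ and $\pi$ is not exponentially small. The deterministic rate therefore holds in all dimensions if and only if $1-\pi=O(\epsilon^{1/2})$, and the unmodified line-search method attains this threshold. First-order stationarity has no such threshold. We also show that a dimension-free method that selects its own components needs $\Omega(N\epsilon^{-3/2})$ component Hessians, even when it has exact gradients.

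## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),$$
with smooth and possibly nonconvex components. A subsampling method works with models
$$\hat f(x;\mathcal S):=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}f_i(x),$$
where $\mathcal S$ is a random set of $b$ indices. We call $\pi:=b/N$ the *sample fraction*.

With exact derivatives, Newton-type methods find a point with gradient norm $O(\epsilon)$ and curvature at least $-O(\epsilon^{1/2})$ in $O(\epsilon^{-3/2})$ iterations, in any dimension [14]. This rate is optimal [4]. Subsampled versions preserve it by controlling the Hessian error in operator norm [11, 18, 20], and variance reduction brings the number of component Hessians down to $\tilde O(\sqrt N\epsilon^{-3/2})$ [16, 21]. These analyses use matrix concentration, so their sample sizes contain a factor $\ln n$.

Existing lower bounds do not tell whether this factor is needed. Arjevani et al. [1] treat stochastic Hessian oracles. Chen et al. [5] determine the complexity with sample reuse up to logarithms, and note that their result does not cover the supremum over dimensions. Zhou [23] gives near-optimal bounds for finite sums with Hessian-vector products. Emmenegger, Kyng and Zehmakan [7] prove an $\Omega(N\epsilon^{-3/2})$ bound for deterministic methods, and smaller bounds for randomized ones. A dependence on $\ln n$ is known to be necessary for methods limited to matrix-vector products [17], but access to the full Hessian removes that obstruction.

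The line-search method ALAS of Bergou et al. [2] is unusual in this respect. For a fixed accuracy probability below one, its analysis requires
$$1-\pi=O(\epsilon^{3/2}),\tag{1}$$
however large $N$ is. Such a sample gives an accurate Hessian in every dimension. Condition (1) looks like an artifact, since sampling accuracy normally depends on the size of the sample and not on its share of the data.

In this paper, we show that only the exponent in (1) is an artifact: the correct condition is $1-\pi=O(\epsilon^{1/2})$. It is sufficient for ALAS. It is also necessary for every method based on independent uniform samples, including methods that use memory, line searches or variance reduction. Leaving one percent of the data out of each sample changes the optimal dimension-free rate from $\epsilon^{-3/2}$ to $\epsilon^{-2}$. We obtain these facts from a formula for the complexity at each dimension, with no logarithmic gap.

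Section 2 describes the framework. Section 3 derives upper bounds from expected decrease estimates. Section 4 proves the matching lower bounds, and Section 5 concludes. Supplementary proofs are in the appendix.

Norms are Euclidean or induced unless indicated otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We assume that $n,N\ge2$ and that $\epsilon$ is smaller than an absolute constant.

## 2 Subsampling framework

### 2.1 Assumptions and definitions

We use global versions of the assumptions of [2], with all constants set to one.

**Assumption 2.1.** Each $f_i$ satisfies $\|\nabla f_i\|\le1$ and $\|\nabla^2f_i\|\le1$ on $\mathbb R^n$, and has a $1$-Lipschitz Hessian. Moreover, $f(0)-\inf f\le1$.

**Definition 2.1.** A point $x$ is *second-order stationary* if
$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-2\epsilon^{1/2}.$$

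Both conditions concern the same point, whereas [2] allows the gradient to be measured at the next iterate.

**Definition 2.2.** Let $\mathcal S_1,\mathcal S_2,\dots$ be independent uniform subsets of $\{1,\dots,N\}$ of size $b$. At its $k$-th *evaluation*, a *subsampling method* chooses a point $x$ and a set $\mathcal S\in\{\mathcal S_1,\dots,\mathcal S_k\}$. It receives the value, gradient and Hessian of $\hat f(\cdot;\mathcal S)$ at $x$. Its choices and its output are measurable functions of the sets, the previous answers and a random seed.

We denote by $K^*$ the smallest number of evaluations with which some method returns a second-order stationary point with probability at least $2/3$, on every problem satisfying Assumption 2.1.

Our bounds involve the quantity
$$\sigma^2:=\frac{(1-\pi)\min\{N,\ln n\}}{b}.$$
Its role comes from the next lemma, proved in the appendix.

**Lemma 2.1.** Fix vectors $v_i$ and symmetric matrices $A_i$, $i\le N$, of norm at most $\rho$. Let $\operatorname{err}(\cdot)$ be the average over $J$ independent sample sets minus the average over all indices. Then
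$$\mathbb E\|\operatorname{err}(v)\|^2\le\frac{2(1-\pi)\rho^2}{bJ},\qquad \mathbb E\|\operatorname{err}(A)\|\le\frac{C\rho\sigma}{\sqrt J}.$$

### 2.2 The line-search method

ALAS [2] has parameters $\theta\in(0,1)$ and $\eta>0$. We start it, like the other methods below, at $x_0=0$. Iteration $k$ proceeds as follows.

1. Draw a new model $\hat f_k$. Let $g_k$ and $H_k$ be its gradient and Hessian at $x_k$, and let $\lambda_k=\lambda_{\min}(H_k)$.
2. If $\lambda_k<-\epsilon^{1/2}$, let $d_k$ be an associated eigenvector with $\|d_k\|=-\lambda_k$ and $g_k^\top d_k\le0$.
3. Otherwise, solve $(H_k+\mu_kI)d_k=-g_k$. Here $\mu_k=0$ if $\lambda_k>\|g_k\|^{1/2}$, and $\mu_k=\|g_k\|^{1/2}+\epsilon^{1/2}$ if not. Take $d_k=0$ if $g_k=0$.
4. Set $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$ and $\alpha_k$ is the largest of $1,\theta,\theta^2,\dots$ such that $\hat f_k(x_k+s_k)\le\hat f_k(x_k)-\frac\eta6\|s_k\|^3$.

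## 3 Expected decrease and upper bounds

### 3.1 Line search with a nearly full sample

In this subsection only, constants may depend on $\theta$ and $\eta$.

**Theorem 3.1.** Let Assumption 2.1 hold, with $b\ge\epsilon^{-3/2}$ and $1-\pi\le c\epsilon^{1/2}$. Then the index $T_\epsilon$ of the first second-order stationary iterate of ALAS satisfies $\mathbb E[T_\epsilon]\le C\epsilon^{-3/2}$. Each iteration uses at most $C$ evaluations.

**Proof.** In Step 3 we have $M:=H_k+\mu_kI\succeq\|g_k\|^{1/2}I$. Hence $\|d_k\|\le\|g_k\|^{1/2}$ and $d_k^\top Md_k\ge\|d_k\|^3$. For both kinds of direction and all $\alpha\in(0,1]$, Taylor's formula then gives
$$\hat f_k(x_k+\alpha d_k)-\hat f_k(x_k)\le\Big(-\frac{\alpha^2}2+\frac{\alpha^3}6\Big)\|d_k\|^3.$$
Thus $\alpha_k\ge\bar\alpha:=\min\{1,3\theta/(1+\eta)\}$, which proves the last claim.

Write $G_k=\|\nabla f(x_k)\|$ and
$$u=\frac{\|s_k\|}{\epsilon^{1/2}},\qquad \xi=\frac{\|g_k-\nabla f(x_k)\|}{\epsilon},\qquad \omega=\frac{1-\pi}{\epsilon^{1/2}}\le\frac12.$$
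The function $f-\hat f_k$ is $1-\pi$ times the difference between the averages of the omitted and the sampled components. Its Hessian therefore has norm at most $2(1-\pi)$ everywhere. Step 4 and Young's inequality give
$$\frac{f(x_{k+1})-f(x_k)}{\epsilon^{3/2}}\le-\frac\eta6u^3+\xi u+\omega u^2\le-\frac\eta{12}u^3+C(\xi^{3/2}+\omega^3).\tag{2}$$
We also have $G_{k+1}\le\|g_k+H_ks_k\|+\epsilon(\xi+u+u^2/2)$.

Suppose that $k<T_\epsilon$. If Step 3 is used, then $\lambda_{\min}(\nabla^2f(x_k))\ge-2\epsilon^{1/2}$, so $G_k>\epsilon$. Moreover,
$$\|g_k+H_ks_k\|=\|(1-\alpha_k)g_k-\mu_ks_k\|\le(1-\bar\alpha/2)\|g_k\|+\epsilon(u+Cu^2).$$
If Step 2 is used, then $u\ge\bar\alpha$ and $\|g_k+H_ks_k\|\le\|g_k\|+C\epsilon u^2$. In both cases,
$$\frac{G_{k+1}-G_k}{\epsilon}\le-\frac{\bar\alpha}2+C(u+u^2)+2\xi\le-\frac{\bar\alpha}4+C'u^3+2\xi.\tag{3}$$

Let $a=\eta/(12C')$ and $V_k=f(x_k)-\inf f+a\epsilon^{1/2}G_k$. By (2) and (3),
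$$V_{k+1}-V_k\le\epsilon^{3/2}\big[-a\bar\alpha/4+C(\xi+\xi^{3/2}+\omega^3)\big].$$
Given the past, Lemma 2.1 yields $\mathbb E\xi^2\le2\omega$. For small $c$, the conditional expected decrease of $V_k$ is thus at least $a\bar\alpha\epsilon^{3/2}/8$ on $\{k<T_\epsilon\}$. Since $V_k\ge0$ and $V_0\le1+a$, summing over $k$ proves the result. ∎

### 3.2 Arbitrary sample fractions

For smaller fractions, we combine a trust-region iteration of fixed radius, as in [16], with a dyadic Hessian estimator of the kind used in [5, 22]. In the rest of this section,
$$r:=\epsilon^{1/2}/50,\qquad K_0:=\lceil r^{-3}\rceil.$$

**Theorem 3.2.** If $b\ge\epsilon^{-2}$, then $K^*\le C(\epsilon^{-3/2}+\sigma^2\epsilon^{-2})$.

**Proof.** We take $K_0$ steps of length at most $r$. By Lemma 2.1, averaging a constant number of new models gives a vector $g_k$ whose error $e_k=\|g_k-\nabla f(x_k)\|$ satisfies $\mathbb Ee_k\le r^2$.

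Choose the integer $L$ with $1\le2^Lr<2$, and put $k_l=2^l\lfloor k/2^l\rfloor$. Then
$$\nabla^2f(x_k)=\nabla^2f(x_{k_L})+\sum_{l=0}^{L-1}\big[\nabla^2f(x_{k_l})-\nabla^2f(x_{k_{l+1}})\big].$$
Regard the first term as level $L$. Whenever $2^l$ divides $k$, estimate the term of level $l$ from
$$J_l=1+\lceil C\sigma^24^l2^{(L-l)/2}\rceil$$
new sets, using the same sets at both points, and store the result. Let $H_k$ be the sum of the stored estimates.

The component matrices at level $l$ have norm at most $2^lr$. For a suitable $C$, Lemma 2.1 bounds the expected error at that level by $r2^{-(L-l)/4}/7$. Hence $E_k=\|H_k-\nabla^2f(x_k)\|$ satisfies $\mathbb EE_k\le r$. The total number of evaluations is at most
$$CK_0\sum_{l=0}^L2^{-l}J_l\le CK_0(1+\sigma^22^L)\le C(\epsilon^{-3/2}+\sigma^2\epsilon^{-2}).$$

Let $s_k$ minimize $g_k^\top s+\frac12s^\top H_ks$ over $\|s\|\le r$, and set $x_{k+1}=x_k+s_k$. There is a multiplier $\mu_k\ge0$ with
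$$(H_k+\mu_kI)s_k=-g_k,\qquad H_k+\mu_kI\succeq0,\qquad\mu_k(r-\|s_k\|)=0.$$
These relations imply
$$\begin{aligned}
f(x_{k+1})-f(x_k)&\le-\mu_kr^2/2+e_kr+E_kr^2/2+r^3/6,\\
\|\nabla f(x_{k+1})\|&\le\mu_kr+e_k+E_kr+r^2/2,\\
-\lambda_{\min}(\nabla^2f(x_{k+1}))&\le\mu_k+E_k+r.
\end{aligned}$$
Return $x_{k+1}$ for a uniform index $k<K_0$. Summing the first inequality gives $\mathbb E\mu_k\le6r$. The right-hand sides of the other two then have means at most $9r^2$ and $8r$. Markov's inequality bounds the failure probability by $9/2500+2/25<1/3$. ∎

### 3.3 First-order stationarity

If only a small gradient is required, the dimension plays no role. We use a smoothed form of the saddle-free Newton direction of Dauphin et al. [6]. This direction can be written with resolvents at imaginary shifts, so the sampled Hessian needs to be accurate only on fixed vectors.

**Theorem 3.3.** Let Assumption 2.1 hold and let $b\ge\epsilon^{-2}$. For all $n$ and $N$, there is a subsampling method that uses $C\epsilon^{-3/2}$ evaluations and returns a point with $\|\nabla f\|\le\epsilon$ with probability at least $2/3$.

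**Proof.** Let $H=\nabla^2f(x_k)$. By Lemma 2.1, a constant number of new models yield estimates $g$ and $\hat H$, independent given the past, with
$$\mathbb E\|g-\nabla f(x_k)\|^2\le r^4,\qquad\mathbb E\|(\hat H-H)v\|^2\le r^4\|v\|^2$$
for each fixed real or complex vector $v$. Define
$$\hat p=-(\hat H^2+r^2I)^{-1/2}g,\qquad \hat s=\frac{r\hat p}{\max\{r,\|\hat p\|\}},\qquad\hat q=-\hat H(\hat H^2+r^2I)^{-1}g.$$
Set $x_{k+1}=x_k+\hat s$, and return $x_k+\hat q$ for a uniform index $k<K_0$. Let $p,s,q$ be the same vectors with $H$ in place of $\hat H$.

Condition on the past and on $g$. For $\mu\ge r$, let $R_\mu=(H-\mathrm i\mu I)^{-1}$ and $\hat R_\mu=(\hat H-\mathrm i\mu I)^{-1}$. We have $\hat R_\mu-R_\mu=\hat R_\mu(H-\hat H)R_\mu$, with $\|\hat R_\mu\|\le1/\mu$ and $\|R_\mu g\|\le\|p\|$. Therefore
$$\big(\mathbb E\|(\hat R_\mu-R_\mu)g\|^2\big)^{1/2}\le r^2\|p\|/\mu.$$
Put $\mu(t)=(r^2+t^2)^{1/2}$ and $\gamma^{-1}=\int_0^\infty(1+t^2)^{-1}dt$. Then
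$$q=-\operatorname{Re}R_rg,\qquad p=-\gamma\int_0^\infty\frac{\operatorname{Im}R_{\mu(t)}g}{\mu(t)}\,dt,$$
and likewise for $\hat q$ and $\hat p$. Since $\gamma\int_0^\infty\mu(t)^{-2}dt=1/r$, Minkowski's inequality gives
$$\mathbb E\|\hat p-p\|^2\le r^2\|p\|^2,\qquad\mathbb E\|\hat q-q\|^2\le r^2\|p\|^2.\tag{4}$$

Let $\alpha=r/\max\{r,\|p\|\}$ and $B=(H^2+r^2I)^{1/2}$. Set $\Omega=s^\top Bs/\alpha$, so that $\Omega\ge r\|s\|\|p\|$. Since $H\preceq B\preceq2I$ and $s=-\alpha B^{-1}g$, completing the square gives
$$g^\top\hat s+\tfrac12\hat s^\top H\hat s\le g^\top\hat s+\tfrac1{2\alpha}\hat s^\top B\hat s\le-\Omega/2+\|\hat s-s\|^2/\alpha.$$
We have $\|\hat s-s\|\le2\alpha\|\hat p-p\|$. By (4), the last term has conditional mean at most $4r\Omega\le\Omega/4$. Removing the conditioning, we obtain
$$\mathbb E[f(x_{k+1})-f(x_k)]\le-\mathbb E\Omega/4+7r^3/6.$$
At the uniform index, it follows that $\mathbb E\Omega\le9r^3$. As $\|p\|\le r+\Omega/r^2$, we get $\mathbb E\|p\|\le10r$.

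Finally, $\|q\|\le\|p\|$ and $\|g+Hq\|=r^2\|B^{-2}g\|\le r\|p\|$, so
$$\|\nabla f(x_k+\hat q)\|\le\big(\|\hat q-q\|+\|g-\nabla f(x_k)\|+r\|p\|\big)+\|p\|^2/2.$$
The bracket has mean at most $21r^2$. With probability at least $2/3$, it is at most $126r^2$ and $\|p\|\le60r$. The gradient norm is then at most $1926r^2<\epsilon$. ∎

## 4 Lower bounds and complexity analysis

Our hard problem is a chain of saddle points, in the manner of [1, 4, 5]. Each saddle has one escape coordinate, hidden among many coordinates whose curvature averages to zero. Some of these look just as negative as the true one on the samples that the method uses. This is the mechanism behind the failure of uniform convergence in high dimension [15]. The main work is to show how long the confusion lasts when the samples overlap, are known to the method, and together cover the data many times.

### 4.1 A family of hard problems

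The construction has parameters $R\ge1$ and $T,m\in\mathbb N$. Fix a smooth even function $\psi$ that is nondecreasing on $[0,\infty)$, zero on $[0,2]$ and one on $[3,\infty)$. Put $\Psi(u)=\psi(u/R)$. Choose a smooth even function $\Theta$ such that:

- $\Theta(u)=u^2/2$ on $[-1,1]$;
- $0\le\Theta'\le2$ on $[0,\infty)$, with $\Theta'\ge1$ on $[1,3R]$ and $\Theta'=0$ on $[4R,\infty)$;
- $|\Theta''|$ and $|\Theta'''|$ are bounded by an absolute constant.

Write $x=(y_1,\dots,y_T)$ with $y_t\in\mathbb R^m$. Given indices $j_1,\dots,j_T\le m$ and a radius $\bar R\ge R$, set
$$P(y)=\big(1-\psi(2\|y\|/\bar R)\big)y,\qquad z_t=P(y_t)_{j_t}.$$
Thus $P(y)=y$ for $\|y\|\le\bar R$, and $\|P\|\le2\bar R$ everywhere. With the convention $\Psi(z_0)=1$, define
$$F=-\sum_{t=1}^T\Psi(z_{t-1})\Theta(z_t),\qquad W=C_W\sum_{t=1}^T\int_0^{\|y_t\|}\psi(4u/\bar R)\,du.$$
Given vectors $a_{t,j}\in[-2R,2R]^N$ whose entries sum to zero, let
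$$\Gamma_t=\Psi(z_{t-1})\Big[1-\psi\Big(6\sum_{s\ge t}\Psi(2z_s)\Big)\Big],\qquad D_i=\frac12\sum_{t=1}^T\Gamma_t\sum_{j=1}^m a_{t,j}(i)P(y_t)_j^2.$$
The components are $\bar f_i=F+W+D_i$, and their average is $\bar f=F+W$.

**Lemma 4.1.** The absolute constants $C_W$ and $\bar R/R$ can be chosen so that the following hold.

(a) $\bar f(0)-\inf\bar f\le8RT$, and
$$\|\nabla\bar f_i\|\le C(\sqrt T+R^2),\qquad\|\nabla^2\bar f_i\|\le CR,\qquad\|\nabla^3\bar f_i\|\le C.$$

(b) If $|z_T|<1$, then $\|\nabla\bar f(x)\|\ge1/2$ or $\lambda_{\min}(\nabla^2\bar f(x))\le-1/2$.

The proof is in the appendix. For a large absolute constant $C_0$, put
$$\ell=5C_0\epsilon^{1/2},\qquad f_i(x)=\frac{\ell^3}{C_0}\bar f_i(x/\ell),\qquad T=\Big\lfloor\frac1{\ell^3R}\Big\rfloor,\qquad m=\Big\lfloor\frac nT\Big\rfloor,$$
leaving any remaining coordinates unused. If $R\le1/\ell$, part (a) shows that Assumption 2.1 holds, even with $1/2$ in place of $1$. By part (b), no point with $|z_T(x/\ell)|<1$ is second-order stationary. From now on we work with the unscaled functions $\bar f_i$.

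We now make the problem random. Fix $\delta\in[0,1/2]$ and a partition of $\{1,\dots,N\}$ into $N_0$ classes. For $U\in\mathbb R^{N_0}$, let $\Pi U\in\mathbb R^N$ be obtained by giving each index the value of its class and then subtracting the mean. Independently, draw each $j_t$ uniformly, and draw vectors $U_{t,j}\in\mathbb R^{N_0}$ with independent entries of density
$$\varphi(u)=\tfrac{15}{16}(1-u^2)_+^2.$$
Set $a_{t,j}=R\,\Pi U_{t,j}$ for $j\ne j_t$, and $a_{t,j_t}=(1-\delta)R\,\Pi U_{t,j_t}$. We refer to $j_t$ and $(a_{t,j})_j$ as the data of *stage* $t$.

### 4.2 A general lower bound

**Definition 4.1.** A *mask* is a vector $h\in\mathbb R^N$ that is constant on classes, has mean zero, and satisfies $\|h\|_\infty\le\delta R$. It *masks* a set $\mathcal S$ if its mean over $\mathcal S$ is $-1$.

On the sets it masks, $h$ cannot be told apart from the constant vector $-\mathbf 1$.

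**Proposition 4.1.** Let $1\le R\le1/\ell$ and $J\ge1$. Let $\mathfrak S$ be a family of sample sets. Let $\mathcal H$ be a finite nonempty set of masks such that any $J-1$ or fewer members of $\mathfrak S$ are masked by a common element of $\mathcal H$. Suppose that
$$\ln n\ge C_1\big(N_0\delta^2+\ln|\mathcal H|+\ln(J/\epsilon)\big),\tag{5}$$
where $C_1$ is a large absolute constant. Then, for any deterministic method that uses only sets in $\mathfrak S$, with probability at least $3/4$ none of its first $TJ$ evaluation points is second-order stationary.

**Proof.** Split the evaluations into $T$ consecutive *phases* of length $J$. Put $c_{t,j}=a_{t,j}$ for $j\ne j_t$, and $c_{t,j_t}=a_{t,j_t}-\mathbf 1$.

Suppose that $|z_s|<1$ for all $s\ge t$. Near such a point,
$$\bar f_i=\Phi_{t,i}+\frac12\Psi(z_{t-1})\sum_jc_{t,j}(i)P(y_t)_j^2,\tag{6}$$
where $\Phi_{t,i}$ is determined by the data of the stages before $t$. Consider the *auxiliary run* in which every evaluation of phase $t$ is answered using the right-hand side of (6). The method is extended arbitrarily to answers that no admissible problem produces.

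If every point of each phase $t$ of the auxiliary run has $|z_s|<1$ for all $s\ge t$, then by induction the true run is the same. It then contains no second-order stationary point. So it suffices to bound the probability of a violation in the auxiliary run.

Fix a point of phase $t$. For $s\ge t$, a violation means that $j_s$ belongs to
$$\mathcal L_s=\{j:|P(y_s)_j|\ge1\},\qquad\text{where }|\mathcal L_s|\le4\bar R^2.$$
If $s>t$, the point is independent of $j_s$, and the probability is at most $4\bar R^2/m$.

For $s=t$, condition on the earlier stages. Then $\mathcal L_t$ is a deterministic function of the array $c=(c_{t,j})_j$. For $h\in\mathcal H$, let $c^h$ be this array with $c_{t,j_t}$ replaced by $a_{t,j_t}+h$. Some $h$ masks all the sets used in this phase before our point. For that $h$, the runs on $c$ and $c^h$ receive the same answers up to our point. Hence
$$\mathbb P\big(j_t\in\mathcal L_t(c)\big)\le\sum_{h\in\mathcal H}\mathbb P\big(j_t\in\mathcal L_t(c^h)\big).\tag{7}$$

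Now fix $h$. We can write $c^h_j=R\,\Pi V_j$, where $V_j=U_{t,j}$ for $j\ne j_t$. Each entry of $V_{j_t}$ has a density
$$\tilde\varphi(u)=\frac1{1-\delta}\,\varphi\Big(\frac{u-w}{1-\delta}\Big)\qquad\text{for some }|w|\le\delta.$$
The support of $\tilde\varphi$ lies in $[-1,1]$, and on it
$$1-\Big(\frac{u-w}{1-\delta}\Big)^2=\frac{(1-\delta+w-u)(1-\delta-w+u)}{(1-\delta)^2}\le4(1-u^2).$$
Thus $\tilde\varphi\le32\varphi$. Since $\sqrt\varphi$ is bounded and Lipschitz, we also have $|\sqrt{\tilde\varphi}-\sqrt\varphi|\le C\delta$. It follows that
$$\int\frac{\tilde\varphi^2}{\varphi}=1+\int\frac{(\sqrt{\tilde\varphi}-\sqrt\varphi)^2(\sqrt{\tilde\varphi}+\sqrt\varphi)^2}{\varphi}\le1+C\delta^2.$$

Compare the law of $(j_t,V)$ with the reference law under which all entries of $V$ are independent with density $\varphi$, independently of $j_t$. The likelihood ratio has second moment at most $e^{CN_0\delta^2}$. Under the reference law, $j_t\in\mathcal L_t$ has probability at most $4\bar R^2/m$. By the Cauchy–Schwarz inequality, each term of (7) is at most $2\bar Re^{CN_0\delta^2}/\sqrt m$.

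Summing over points and stages bounds the probability of a violation by
$$2T^2J\bar R\,|\mathcal H|\,e^{CN_0\delta^2}/\sqrt m.$$
Since $T,\bar R\le C\epsilon^{-3/2}$, condition (5) makes this at most $1/4$. ∎

### 4.3 Evaluation complexity for uniform sampling

We next construct masks for random samples. The lemma holds simultaneously for all choices of $J$ sets, because a method can decide adaptively which samples to reuse.

**Lemma 4.2.** Let $v=\pi(1-\pi)$ and $J\le K$. Suppose that $Jv\ge1/16$ and $N\ge C_2J\ln(2K)$, where $C_2$ is a large absolute constant. With probability at least $0.9$, the following holds for any $J$ of the sets $\mathcal S_1,\dots,\mathcal S_K$. There is a vector $h\in\mathbb R^N$ with mean zero, with mean $-1$ on each of these sets, and with
$$\|h\|_\infty\le C_3\sqrt{J\pi/(1-\pi)}.$$

**Proof.** Let $w_k=\mathbf 1_{\mathcal S_k}-\pi\mathbf 1$. We first show that, with probability at least $0.9$,
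$$\Big\|\sum_k\beta_kw_k\Big\|_1\ge cN\sqrt{v/J}\,\|\beta\|_1\tag{8}$$
for all $\beta\in\mathbb R^K$ with at most $J$ nonzero entries.

Let $\mathcal B_1,\dots,\mathcal B_K$ be independent sets, each containing every index independently with probability $\pi$. We may generate $\mathcal S_k$ from $\mathcal B_k$ by adding or deleting uniformly chosen indices. Put $X_{ik}=\mathbf 1_{\mathcal B_k}(i)-\pi$ and $X_i=(X_{ik})_k$. Then $\|\mathbf 1_{\mathcal S_k}-\mathbf 1_{\mathcal B_k}\|_1=|\sum_iX_{ik}|$.

Let $Z$ be the difference of two independent copies of $X_1$, and let $Y=Z_1+\dots+Z_J$. The map $\beta\mapsto\mathbb E|\beta^\top Z|$ is convex and invariant under sign changes and permutations. For $\beta$ with at most $J$ nonzero entries, this gives
$$2\,\mathbb E|\beta^\top X_1|\ge\mathbb E|\beta^\top Z|\ge\frac{\|\beta\|_1}J\,\mathbb E|Y|.$$
We have $\mathbb EY^2=2vJ$ and $\mathbb EY^4\le2vJ+3(2vJ)^2\le11(2vJ)^2$. Hölder's inequality yields $\mathbb E|Y|\ge\sqrt{2vJ/11}$. Hence
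$$\mathbb E|\beta^\top X_1|\ge\tfrac15\sqrt{v/J}\,\|\beta\|_1.\tag{9}$$

Let $\varsigma_i$ be independent uniform signs. The symmetrization and contraction inequalities [12], together with the coupling, give
$$\mathbb E\sup_{\|\beta\|_1\le1}\bigg|\Big\|\sum_k\beta_kw_k\Big\|_1-N\,\mathbb E|\beta^\top X_1|\bigg|\le4\,\mathbb E\max_k\Big|\sum_i\varsigma_iX_{ik}\Big|+\mathbb E\max_k\Big|\sum_iX_{ik}\Big|.$$
Each sum on the right has $N$ independent centered terms, bounded by one and of variance $v$. By Bernstein's inequality [3], the right-hand side is at most
$$C\big(\sqrt{Nv\ln(2K)}+\ln(2K)\big)\le CC_2^{-1/2}N\sqrt{v/J}.$$
For large $C_2$, Markov's inequality and (9) prove (8).

Now fix $J$ of the sets. By (8), the linear functional $\sum_k\beta_kw_k\mapsto-b\sum_k\beta_k$ is well defined on the span of their vectors $w_k$. Its norm with respect to $\|\cdot\|_1$ is at most $C\pi\sqrt{J/v}$. The Hahn–Banach theorem represents it by a vector $h'$ with $\|h'\|_\infty\le C\pi\sqrt{J/v}$. Let $h$ be $h'$ minus its mean. Then $\sum_{i\in\mathcal S_k}h_i=w_k^\top h'=-b$ for each of the chosen sets, and $\|h\|_\infty\le2\|h'\|_\infty$. ∎

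We can now prove the main result.

**Theorem 4.1.** Let $b\ge\epsilon^{-2}$, $\pi\ge e^{-1/\epsilon}$ and $n\ge\epsilon^{-C_4}$, where $C_4$ is a large absolute constant. Then
$$c\,(\epsilon^{-3/2}+\sigma^2\epsilon^{-2})\le K^*\le C\,(\epsilon^{-3/2}+\sigma^2\epsilon^{-2}).$$
The lower bound also holds for the worst-case expected number of evaluations until a method first visits a second-order stationary point.

**Proof.** The upper bound is Theorem 3.2. For the lower bound, we count the output as one more evaluation point. We apply Proposition 4.1 conditionally on the seed and on the sample sets, with $\mathfrak S=\{\mathcal S_1,\dots,\mathcal S_{TJ}\}$. The law of the problem depends on neither.

Suppose that suitable masks exist with probability at least $0.9$. By averaging, there is then a fixed problem on which, with probability at least $0.65$, none of the first $TJ$ points is second-order stationary. Both claims follow with a bound of order $TJ$.

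The choice $R=J=1$, $\delta=0$, $\mathcal H=\{0\}$ gives the term $\epsilon^{-3/2}$. For the other term, take
$$R=1/\ell,\qquad J=\lfloor c_1\sigma^2/\epsilon\rfloor,$$
with a small constant $c_1$. Then $c/\epsilon\le T\le1/\epsilon$. We may assume that $J\ge\epsilon^{-1/2}$, since otherwise $\sigma^2\epsilon^{-2}\le C\epsilon^{-3/2}$. Then $TJ\ge c\sigma^2\epsilon^{-2}$.

Since $b\ge\epsilon^{-2}$, we have $J\le c_1\epsilon\min\{N,\ln n\}$. We use one mask for each choice of $J$ sets among the first $TJ$, so
$$\ln|\mathcal H|\le J\ln(eT)\le c_1\ln n,\qquad\ln(J/\epsilon)\le(c_1+1/C_4)\ln n.$$
To obtain (5), it remains to find masks with $\delta\le1/2$ and $N_0\delta^2\le Cc_1\ln n$.

*Case 1: $J\pi<1/8$.* Use $N_0=4Jb\le N$ classes of size at most $2N/N_0$, and let $\delta=\ell$. Any $J$ sets meet at most $N_0/4$ classes, which contain at most $N/2$ indices. Let $h=-1$ on these classes, and give $h$ the constant value elsewhere that makes its mean zero. Then $\|h\|_\infty\le1=\delta R$, and $N_0\delta^2\le Cc_1b\sigma^2\le Cc_1\ln n$.

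*Case 2: $J\pi\ge1/8$.* Use singleton classes. We check the hypotheses of Lemma 4.2 with $K=TJ$.

If $\pi\le1/2$, then $Jv\ge1/16$. If $\pi>1/2$, the inequalities $\epsilon^{-1/2}\le J\le2c_1(1-\pi)/\epsilon$ give $Jv\ge1/(4c_1)$. Moreover, $K\le1/(\pi\epsilon^2)$, so $\ln(2K)\le2/\epsilon$ and $J\ln(2K)\le2c_1N$.

The lemma therefore applies when $c_1$ is small. It provides masks for $\delta=C_3\ell\sqrt{J\pi/(1-\pi)}$, and
$$\delta^2\le Cc_1\min\{1,(\ln n)/N\}.$$
This completes the proof. ∎

Taking the supremum over $n$ answers the question raised by (1).

**Corollary 4.1.** If $b\ge\epsilon^{-2}$ and $\pi\ge e^{-1/\epsilon}$, then
$$\sup_nK^*=\Theta\Big(\epsilon^{-3/2}+\frac{1-\pi}\pi\,\epsilon^{-2}\Big).$$
In particular, $O(\epsilon^{-3/2})$ evaluations suffice in all dimensions if and only if $1-\pi=O(\epsilon^{1/2})$.

### 4.4 Other forms of access

The next result removes all restrictions on how the components are selected.

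**Theorem 4.2.** Suppose that each evaluation returns the value, gradient and Hessian of one freely chosen component. If $\ln n\ge C(N+\ln(1/\epsilon))$, the optimal number of evaluations for a randomized method is $\Theta(N\epsilon^{-3/2})$.

**Proof.** For the upper bound, run the iteration of Theorem 3.2 with exact derivatives. For the lower bound, apply Proposition 4.1 with singleton sets, singleton classes, $R=2$, $\delta=1/2$ and $J=\lfloor N/2\rfloor+1$. Any $J-1$ or fewer singletons are masked as in Case 1 above, and $|\mathcal H|\le2^N$. Averaging over the seed finishes the proof. ∎

Many Newton methods sample only the Hessian [20]. The dimension-free lower bounds apply to them as well.

**Theorem 4.3.** Fix an integer $Q$, and allow the method $Q$ additional queries that return $f(x)$ and $\nabla f(x)$ exactly, at adaptively chosen points. If $n$ is large enough in terms of $Q$, $N$ and $\epsilon$, the lower bounds of Theorems 4.1 and 4.2 still hold, with constants independent of $Q$.

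The proof is in the appendix.

### 4.5 Comparison with other complexities

*First-order and second-order guarantees.* With curvature tolerance of order $\epsilon^{1/2}$, the two goals have the same cost in the deterministic setting. They also have the same cost up to logarithms in the stochastic settings of [1, 5]. Theorem 3.3 and Corollary 4.1 separate them. For any fixed $\pi<1$ and large $N$, the dimension-free costs are $O(\epsilon^{-3/2})$ and $\Theta(\epsilon^{-2})$.

*Variance reduction.* By Theorems 4.2 and 4.3, the dependence on dimension hidden in the bounds $\tilde O(\sqrt N\epsilon^{-3/2})$ of [16, 21] cannot be removed. Among methods whose budgets do not depend on $n$, using the full Hessian at every iteration is optimal. For second-order stationarity, this extends the deterministic bound of [7] to all randomized methods.

*Independent and disjoint samples.* The experiments of [2] split the data into $1/\pi$ disjoint batches. Evaluating all of them at one point gives exact derivatives, so $O(\epsilon^{-3/2}/\pi)$ batch evaluations suffice. Theorem 4.2 shows that this is optimal. For $\pi\le1/2$ in the range of Corollary 4.1, independent samples of the same size are worse by a factor of order $\epsilon^{-1/2}$.

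## 5 Conclusion

We determined how the sample size, the sample fraction and the dimension govern the cost of second-order stationarity. A dimension-free guarantee at the deterministic rate requires the omitted fraction to be $O(\epsilon^{1/2})$, and the line search of Bergou et al. attains this threshold without modification.

The term $\sigma^2\epsilon^{-2}$ dominates only when $\ln n$ is at least of order $b\epsilon^{1/2}$, and Theorem 4.3 uses far larger dimensions. The lower bounds therefore describe which guarantees can be proved, and they do not predict failure at practical sizes. Our formula does not cover samples smaller than $\epsilon^{-2}$, for which gradient noise also contributes. We also leave open the optimal rate above the threshold for methods that evaluate only one Hessian per sample.

## Appendix A. Supplementary proofs

### A.1 Proof of Lemma 2.1

There is nothing to prove if $\pi=1$. For one sample set, the mean squared vector error equals
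$$\frac{N-b}{b(N-1)}\cdot\frac1N\sum_i\|v_i-\bar v\|^2,$$
where $\bar v$ is the full average. The first claim follows by independence.

For matrices, write $\operatorname{err}(A)=\sum_i\omega_iA_i$. Each weight $\omega_i$ is centered and has variance $\pi(1-\pi)/(Jb^2)$. Hence
$$\mathbb E\|\operatorname{err}(A)\|\le\rho\sum_i\mathbb E|\omega_i|\le\rho\sqrt{\frac{(1-\pi)N}{bJ}}.$$

To replace $N$ by $\ln n$, we use two known facts. First, the expectation of a convex function of a sample sum does not decrease when sampling without replacement is replaced by sampling with replacement [9, 10]. Second, the average of $M$ independent centered symmetric $n\times n$ matrices of norm at most $2\rho$ has expected norm at most $C\rho\sqrt{(\ln n)/M}$ [19].

Applying the first fact to one set at a time gives the bound $C\rho\sqrt{(\ln n)/(bJ)}$, which suffices when $\pi\le1/2$. When $\pi>1/2$, the error is $-(1-\pi)/\pi$ times the error of the complementary sets. Its expected norm is thus at most
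$$C\rho(1-\pi)\sqrt{\frac{\ln n}{(1-\pi)NJ}}\le C\rho\sqrt{\frac{(1-\pi)\ln n}{bJ}}.\qquad∎$$

### A.2 Proof of Lemma 4.1

For $k=1,2,3$, we have $\|\nabla^kP\|\le C\bar R^{1-k}$ and $|\Psi^{(k)}|\le CR^{-k}$. Also $0\le\Theta\le8R$. Each term of $F$ therefore has derivatives of orders one to three bounded by an absolute constant, whatever the value of $\bar R\ge R$.

The terms with even $t$ involve disjoint blocks, as do those with odd $t$. Thus $\|\nabla^2F\|$, $\|\nabla^3F\|$ and every $\|\nabla_{y_t}F\|$ are bounded by an absolute constant. Choose $C_W$ so that $\|\nabla_{y_t}F\|\le C_W-1$. Then choose $\bar R/R$ so large that $6C_WR/\bar R\le1/2$ and $\|\nabla^2W\|\le1/2$.

(a) We have $\bar f(0)=0$ and $\bar f\ge-8RT$. The gradient of $F+W$ has norm at most $C\sqrt T$, and its next two derivatives have norm at most $C$.

Next, $D_i(x)=R^3\tilde D_i(x/R)$, where $\tilde D_i$ has the same form with $R=1$ and coefficients bounded by $2$. It suffices to bound the first three derivatives of $D_i$ when $R=1$.

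For $t\ge2$, we have $\Psi(2z_{t-1})=1$ on the support of $\Gamma_t$. On the support of $\Gamma_s$, the sum $\Sigma=\sum_{t\ge s}\Psi(2z_t)$ is at most $1/2$. The supports are therefore disjoint, and only one term of $D_i$ matters near any point.

Since $\psi\ge0$ has a bounded second derivative, $(\psi')^2\le C\psi$. Hence $\|\nabla_z\Sigma\|^2\le C\Sigma\le C$ on the support of $\Gamma_s$. The second and third derivatives of $\Sigma$ in $z$ are diagonal with bounded entries. The map $x\mapsto z$ acts block by block, so its derivatives are bounded too. Finally, the factor multiplying $\Gamma_s$ is a quadratic form of bounded norm composed with $P$. The chain and product rules give the required bound.

(b) If $\|y_t\|\ge\bar R$ for some $t$, then $\|\nabla_{y_t}W\|=C_W$, so $\|\nabla\bar f\|\ge1$.

Otherwise, $z_t=(y_t)_{j_t}$ near $x$ for every $t$. Let $t$ be the first index with $|z_t|<3R$, so that $\Psi(z_{t-1})=1$. By the choice of $\bar R$, the first and second derivatives of $W$ in the coordinate $z_t$ are at most $1/2$ in absolute value.

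If $|z_t|<1$, the second derivative of $F$ in this coordinate is $-1$. If $|z_t|\ge1$, its first derivative is $-\Theta'(z_t)-\Psi'(z_t)\Theta(z_{t+1})$, where the last term is absent for $t=T$. The two terms cannot have opposite signs, and $|\Theta'(z_t)|\ge1$. This proves (b). ∎

### A.3 Proof of Theorem 4.3

We extend Proposition 4.1, letting $m\to\infty$ with all other parameters fixed. There are finitely many possible lists of sample sets. We can thus take for $\mathcal H$ a fixed finite set containing all the masks used in the application at hand.

Let $G_{t,h}$ be independent $m\times m$ matrices from the Gaussian orthogonal ensemble, with variance $1/m$ off the diagonal and $2/m$ on it. Add to $\bar f_i$ the function
$$\frac\kappa2\sum_t\Gamma_t\sum_{h\in\mathcal H}(1+h_i)\,P(y_t)^\top G_{t,h}P(y_t).$$
With probability tending to one, all these matrices have norm at most $3$ [8, 13]. Assumption 2.1 and the failure of stationarity both held with a margin. By the bounds in A.2, they still hold on this event for some $\kappa>0$ independent of $m$.

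Assign each exact query to the phase of the next Hessian evaluation, and define the auxiliary run as before. An exact query in phase $t$ depends on stage $t$ only through one product of a vector with the matrix
$$\kappa\sum_hG_{t,h}-e_{j_t}e_{j_t}^\top,$$
where $e_j$ is the $j$-th coordinate vector. If $h$ masks a set, then $G_{t,h}$ does not appear in the model of that set. In the term of (7) indexed by $h$, we may therefore answer the Hessian evaluations using $c^h$ and without $G_{t,h}$, leaving the exact answers unchanged.

Condition on the other matrices and apply the same change of measure to $V$. It remains to prove the following claim.

*Let $j$ be uniform on $\{1,\dots,m\}$, and let $G$ be an independent matrix of the ensemble. Suppose that a procedure makes $Q$ adaptive products with $\kappa G-e_je_j^\top$ and then lists at most $4\bar R^2$ indices. The probability that the list contains $j$ tends to zero as $m\to\infty$, uniformly over procedures.*

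We use the truncated likelihood argument of [17]. We may assume that the query vectors $v_1,\dots,v_Q$ are orthonormal. Let $\mathbb P_0$ be the law obtained by deleting the term $e_je_j^\top$.

Condition on $j$ and on the first $l-1$ answers. By symmetry of the matrix, the projection of the next answer on the span of $v_1,\dots,v_{l-1}$ is already known. On the orthogonal complement, that answer is Gaussian with covariance at least $(\kappa^2/m)I$. Its covariance is the same under both laws, and the two means differ by at most $|(v_l)_j|$. The conditional likelihood ratio thus has second moment at most $\exp(m(v_l)_j^2/\kappa^2)$.

Given thresholds $\tau_k$, let $A_l$ be the event that $m(v_k)_j^2\le\tau_k$ for all $k\le l$. Iterating the last bound and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb P(A_l\cap B)\le\exp\Big(\frac{\tau_1+\dots+\tau_l}{2\kappa^2}\Big)\,\mathbb P_0(B)^{1/2}\tag{10}$$
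for every event $B$ determined by $j$ and the first $l$ answers.

Under $\mathbb P_0$, the index $j$ is independent of the answers, so $\mathbb P_0(m(v_{l+1})_j^2>\tau)\le1/\tau$. Given $\zeta>0$, we can therefore use (10) to choose $\tau_1,\dots,\tau_Q$ one after another, independently of $m$ and of the procedure, so that $\mathbb P(A_Q)\ge1-\zeta$.

Finally, apply (10) to the event that the list contains $j$. Its $\mathbb P_0$-probability is at most $4\bar R^2/m$, so its probability is at most $\zeta+O(m^{-1/2})$. Since $\zeta$ is arbitrary, the claim follows. The numbers of points, stages and masks do not depend on $m$, so the probability of any violation tends to zero. ∎
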